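# How much context is a segmentation worth? Shifting versus fixed windows in two-dimensional discrete denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-dimensional S-DUDE of Moon, Weissman and Kim competes with a genie that uses a different sliding window denoiser of order $k$ on each of $m$ quadtree regions. We ask what order $K$ a single, non-shifting denoiser needs to match this genie on every image. Let $k,m\to\infty$ with $\ln\ln m=o(k)$, let the channel have full row rank, and let the image be large enough that neither class overfits. If $K-k=o(\sqrt k\ln m)$, we construct images on which, asymptotically, the genie does as well as a noiseless observer, while no denoiser of order $K$ improves on symbol-by-symbol denoising. This is sharp whenever some output symbol is reachable from every input: $K-k\gg\sqrt k\ln m$ then suffices on all images. Without that hypothesis $K-k\gg k\ln m$ suffices, and the ternary noisy typewriter shows that this too is sharp. For the binary symmetric channel we deduce a threshold beyond which the S-DUDE can remove almost all errors while the DUDE, at any order, asymptotically gains nothing.

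## 1 Introduction

In discrete denoising, a finite-alphabet signal is observed through a known memoryless channel and must be estimated under a given per-symbol loss. The Discrete Universal Denoiser (DUDE) [2] does asymptotically as well, on every individual signal, as the best sliding window denoiser of a given order. It applies to images by way of two-dimensional windows [3]. The Shifting DUDE (S-DUDE) [4] competes with a stronger genie, which may change its denoiser along the signal. Moon, Weissman and Kim [1] extended the S-DUDE to images. Their genie chooses a quadtree with $m$ leaves and a denoiser of order $k$, whose context has $2k$ pixels, for each leaf.

There are thus two ways to adapt to a heterogeneous image: segment it, or enlarge the window until it can recognize the region it is in. On the scanned page of [1, Section 4.2], the 2-D S-DUDE does best at order 4 and the 2-D DUDE at order 8. This matters because the number of contexts is exponential in the order. However, the theory in [1] does not say how far the saving can be pushed, or when the shifts could be dropped altogether.

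We show that, in the worst case, a segmentation into $m$ regions is worth on the order of

$$\sqrt k\,\ln m$$

additional context pixels. This holds when $k,m\to\infty$, $\ln\ln m=o(k)$, the image is large, the denoising problem is nontrivial, and the channel has full row rank and an output common to all inputs. The main step is an example, valid for every channel of full row rank, in which a smaller enlargement leaves the genie the largest advantage it could have (Theorem 1). Theorem 2 is the matching upper bound. Without a common output the answer can rise to order $k\ln m$, and no higher (Theorems 2 and 3). Theorem 4 transfers these results to the two algorithms on the binary symmetric channel.

The known lower bounds concern the cost of *learning* a reference class. It is shown in [4] that a linear number of shifts cannot be learned, and in [5] that the regret against order $k$ on $n$ symbols is $\Omega(c^k/\sqrt n)$. The choice of order without shifts is treated in [6]. Our question concerns the relative strength of two classes that are both learnable, and we know of no earlier bounds for it. The closest work is that of Ordentlich [7], who matches the better of two arbitrary denoisers on the binary symmetric channel by randomly perturbing their input.

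Our upper bound combines that perturbation idea with the erasure identity underlying [8, 9]. The example draws on the fact that good codes look locally memoryless [10], on channel resolvability [11, 12], and on the square-root scale of second-order coding [13]. It also uses the decomposition into flat sources from [14] and ordinary additive secret sharing. Its new element is a placement of the shares in the plane such that a window can unlock only the codewords near its center.

Section 2 sets up the problem. Section 3 contains the example and the matching bound, Section 4 compares the algorithms, and Section 5 lists what remains open.

## 2 Notation, Preliminaries, and Motivation

### 2.1 Notation

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. The channel matrix $\Pi$ is known and has full row rank throughout. The loss $\Lambda$ is scaled to take values in $[0,1]$. We say that $\Pi$ has a *common output* if there is a $z_0$ with $\Pi(x,z_0)>0$ for all $x$. The binary symmetric, erasure and Z channels all have one.

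Positive constants $c,C$ depend only on $\Pi$ and $\Lambda$ and may change from line to line. We write $\|\cdot\|$ for total variation distance and $\mathrm{KL}$ for relative entropy in nats, and we put $\mu=\ln m$.

A single-symbol denoiser is a map $s:\mathcal Z\to\hat{\mathcal X}$. Full row rank provides an estimated loss $\ell$ with $E_x\ell(Z,s)=E_x\Lambda(x,s(Z))$ for all $x$ and $s$ [4, Section 2]. Hence, if $S$ is a random single-symbol denoiser and $Z$ has law $\Pi(X,\cdot)$ given $(X,S)$, then

$$E\Lambda(X,S(Z))=E\ell(Z,S).\tag{1}$$

For $X\sim P$ with channel output $Z$, define

$$U(P)=\min_sE\Lambda(X,s(Z)),\qquad U_0(P)=E\min_{\hat x}\Lambda(X,\hat x),\qquad \Delta=\max_P\,[U(P)-U_0(P)].$$

Thus $\Delta$ is the largest gap between symbol-by-symbol denoising and noiseless observation. We call the problem *nontrivial* if $\Delta>0$. For the binary symmetric channel with crossover probability $\delta<1/2$ and Hamming loss, $\Delta=\delta$.

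### 2.2 DUDE and S-DUDE for 2-D data

An image has $n=N^2$ pixels, where $N$ is a power of two. As in [1], list $\mathbb Z^2$ by increasing Euclidean norm, and let the window $\mathcal N_k$ consist of the first $2k+1$ points. Put $\rho_k=\sqrt{(2k+1)/\pi}$. Comparing discs with unions of unit squares gives

$$\{t:|t|\le\rho_k-1\}\subseteq\mathcal N_k\subseteq\{t:|t|\le\rho_k+1\}.\tag{2}$$

For $K\ge k$, the increase in radius $d=\rho_K-\rho_k$ satisfies

$$K-k=\tfrac\pi2\,d\,(2\rho_k+d).\tag{3}$$

A denoiser of order $k$ is a map $f:\mathcal Z^{\mathcal N_k}\to\hat{\mathcal X}$. Its loss is

$$L_f(x,z)=\frac1n\sum_t\Lambda\big(x_t,f(z_{t+\mathcal N_k})\big).$$

Let $D_{k,m}(x,z)$ be the least normalized loss attainable by choosing a quadtree with at most $m$ leaves and one denoiser of order $k$ for each leaf. Let $D_k=D_{k,1}$. In these definitions, windows are smaller than the image and wrap around its border. Discarding a margin instead, as [1] does, changes the losses by $O(k/N)$.

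The 2-D DUDE and S-DUDE minimize the estimated loss in each context, without and with shifts respectively. On a margin of width proportional to the order, we let them apply a fixed single-symbol denoiser. The tail bound of [1, Theorem 3], and its counterpart without shifts [2, 3], imply that for every fixed $\gamma>0$,

$$
\begin{aligned}
\limsup_n\max_xE[L_{\text{S-DUDE}(k,m)}-D_{k,m}]&\le0&&\text{if }m|\mathcal Z|^{2k}\le n^{1-\gamma},\\
\limsup_n\max_xE[L_{\text{DUDE}(K)}-D_K]&\le0&&\text{if }|\mathcal Z|^{2K}\le n^{1-\gamma}.
\end{aligned}\tag{4}
$$

These facts are used only in Section 4. We also need a standard consequence of the bounded differences inequality [15].

**Lemma 1.** *Let $\mathcal F$ be a finite family of functions of independent random variables. Suppose that for each $F\in\mathcal F$, changing the $i$-th variable changes $F$ by at most $c_i(F)$, where $\sum_ic_i(F)^2\le v$. Then*

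$$E\max_{F\in\mathcal F}(F-EF)\le\sqrt{v\ln|\mathcal F|/2}.$$

*Proof:* The bounded differences inequality gives $Ee^{\theta(F-EF)}\le e^{\theta^2v/8}$. By Jensen's inequality, the expected maximum is at most $\theta^{-1}\ln|\mathcal F|+\theta v/8$. Minimize over $\theta>0$. ∎

### 2.3 Motivation

We study the worst-case advantage of shifting at order $k$ over not shifting at order $K\ge k$:

$$\Gamma_n=\max_xE\big[D_K(x,Z)-D_{k,m}(x,Z)\big].$$

A constant image shows that $\Gamma_n\ge0$. If $x$ has empirical distribution $P$, then $ED_K\le U(P)$ and $D_{k,m}\ge U_0(P)$, so $\Gamma_n\le\Delta$. Thus $\Gamma_n\to\Delta$ means that on some images the larger window is useless, while the genie overcomes the noise entirely.

Overfitting and border effects will be controlled by

$$\varepsilon_n=K^2\sqrt{\big(m|\mathcal Z|^{2k}+|\mathcal Z|^{2K}\big)/n},$$

which vanishes when both conditions in (4) hold. Our lower bounds assume that, along a sequence of sizes $n\to\infty$,

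$$K\ge k\to\infty,\qquad m\to\infty,\qquad \ln\ln m=o(k),\qquad\varepsilon_n\to0.\tag{G}$$

The idea of the example is as follows. To recognize its region, a window must collect about $\mu$ nats. We tile each region with $R\times R$ codewords from a code specific to that region. If the rate is within $O(1/R)$ of the mutual information, a codeword can be decoded by someone who knows the code, yet it reveals only $O(R)$ nats about which code is in use. We therefore need $R\ll\mu$.

When $\mu\ll\sqrt k$, even the original window contains far too many such codewords. We therefore mask the code index of each codeword by a random offset. The offset is split into four shares, placed almost $\rho_k$ away to the left, right, top and bottom. A disc of radius $\rho_k+d$ sees all four shares of only $O((1+d/R)^2)$ codewords, however large $\rho_k$ is. The other codewords reveal nothing about the region.

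## 3 Shifting versus Fixed Windows

We construct the image in Section 3.1, analyze it in Sections 3.2 and 3.3, and prove the matching upper bound in Section 3.4.

### 3.1 The random image

Assume $\Delta>0$, and let $P$ attain $\Delta$. Put $Q=P\Pi$ and $\imath(x;z)=\ln(\Pi(x,z)/Q(z))$, extended additively to words. Let $I_0$ and $V$ be the mean and variance of $\imath(X;Z)$. Fix $x_0$ with $P(x_0)>0$. Since $P$ is not a point mass and $\Pi$ has full row rank, we have $I_0>0$ and $\Pi(x_0,\cdot)\ne Q$.

We take $m$ to be a power of four. Rounding $m$ down can only increase $D_{k,m}$, and it changes $\mu$ by $O(1)$.

The construction has a constant parameter $p\in(0,1]$, an integer parameter $R$, and a real parameter $g$. We require

$$R,g\to\infty,\quad R\le\rho_k/10,\quad g\le\mu/10,\quad g+\ln\mu=o(R^2),\quad Km=o(n).\tag{5}$$

There are two versions. The *locked* version also requires $\mu=O(R)$, and the *unlocked* version also requires $\rho_k\le11R$.

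**Geometry.** Partition $\mathbb Z^2$ into cells $Ru+\{0,\dots,R-1\}^2$, for $u\in\mathbb Z^2$. A pixel with a coordinate divisible by $R$ is a *grid pixel*. Cut the rest of each cell into five horizontal strips. Four are *key strips*, each with $\lceil\sqrt R\rceil$ rows and $\kappa=(R-1)\lceil\sqrt R\rceil$ pixels. The fifth is the *data strip*, with $w=(1-o(1))R^2$ pixels.

Put $b=\lfloor\rho_k/R\rfloor-2$, and let $v_1,\dots,v_4$ be the vectors $(\pm b,0)$ and $(0,\pm b)$. The *cross* at $u$ consists of the data strip of cell $u$ and, for each $i$, the $i$-th key strip of cell $u+v_i$. The crosses partition the non-grid pixels. Since $Rb+\sqrt2(R-1)\le\rho_k-1$, the window $t+\mathcal N_k$ of a data pixel $t$ contains its entire cross.

**Codebooks.** Draw $m$ data codebooks indexed by $\mathbb Z_m$, each with

$$M=\lceil e^{wI_0-2g}\rceil$$

words of length $w$. Draw also $m$ key words of length $\kappa$, indexed by $\mathbb Z_m$. All letters are independent with law $P$. Denote this collection by $\mathcal C$.

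**Textures.** Given $\mathcal C$, texture $j\in\mathbb Z_m$ equals $x_0$ on the grid. Each cross is filled independently, as follows.

1. Choose shares $\sigma_1,\dots,\sigma_4\in\mathbb Z_m$. They are independent and uniform in the locked version, and zero in the unlocked version.
2. Write key word $\sigma_i$ in the $i$-th key strip.
3. Call $j+\sigma_1+\dots+\sigma_4$ the *index* of the cross. With probability $p$, fill the data strip with a uniformly chosen word from the codebook with that index. Otherwise fill it with fresh i.i.d. letters of law $P$.

**The image.** Split the image into $m$ equal squares, which are the leaves of a complete quadtree. Fill square $j$ with the portion $\{0,\dots,N/\sqrt m-1\}^2$ of texture $j$, independently given $\mathcal C$. Call the result $X$ and its noisy version $Z$.

A pixel is *regular* if it is a data pixel and its window of order $K$ stays inside its square. By (5), all but a fraction $o(1)$ of the pixels are regular.

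### 3.2 Properties of the codebooks

Let $Q_j$ be the output law of a uniformly chosen word of codebook $j$. For $A\subseteq\mathbb Z_m$, let $Q_A$ be the average of $Q_j$ over $j\in A$. Write $Q^w$ for the product law, and set

$$\eta=\frac{VR^2}{g^2},\qquad \Xi=\frac1m\sum_j\mathrm{KL}(Q_j\|Q^w),\qquad \Theta=\max_{|A|=\sqrt m}\|Q_A-Q^w\|.$$

Given an output $y$, the *threshold decoder* of a codebook returns a word $\mathbf x$ of that codebook with $\imath(\mathbf x;y)\ge wI_0-g$. If there is no such word, it returns nothing.

**Lemma 2.** *Under (5), the following hold on average over $\mathcal C$.*

*(a) If a word of the codebook is sent, the threshold decoder returns it with probability at least $1-\eta-o(1)$. If fresh letters are sent, it returns nothing with probability $1-o(1)$.*

*(b) $E\,\Xi\le1+2g+R\sqrt V$.*

*(c) $E\,\Theta\le\eta+o(1)$.*

*Proof:* Let $Y$ be the output of a random word $\mathbf X$. Chebyshev's inequality gives

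$$\Pr(|\imath(\mathbf X;Y)-wI_0|>g)\le\eta.$$

A word $\mathbf X'$ independent of $(\mathbf X,Y)$ satisfies $E[e^{\imath(\mathbf X';Y)}\mid\mathbf X,Y]=1$. By Markov's inequality, the probability that any of $M$ such words passes the threshold is at most $Me^{g-wI_0}\le2e^{-g}$ for large $n$. This proves (a).

For (b), apply Jensen's inequality to the words that were not sent:

$$E\,\mathrm{KL}(Q_j\|Q^w)\le E\ln\Big(1+\frac{e^{\imath(\mathbf X;Y)}}M\Big)\le\ln2+E\big(\imath(\mathbf X;Y)-\ln M\big)_+\le1+2g+\sqrt{wV}.$$

For (c), first fix $A$. The number $Q_A(y)$ is an average of $M\sqrt m$ independent terms $\Pi^w(\mathbf X,y)$, each with mean $Q^w(y)$. Write $Q_A=Q'+Q''$, where $Q'$ keeps the terms with $\imath(\mathbf X;y)\le wI_0+g$. The expected total mass of $Q''$ is at most $\eta$, and

$$\operatorname{Var}Q'(y)\le\frac{e^{wI_0+g}}{M\sqrt m}\,Q^w(y)^2\le m^{-1/5}Q^w(y)^2.$$

Therefore $E\|Q_A-Q^w\|\le\eta+\frac12m^{-1/10}$.

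This distance depends on $M\sqrt m$ words, and replacing one of them changes it by at most $1/(M\sqrt m)$. There are at most $m^{\sqrt m}$ sets $A$. Lemma 1 now gives

$$E\,\Theta\le\eta+\tfrac12m^{-1/10}+\sqrt{\mu/(2M)}.$$

The last term vanishes because $\ln M=(I_0-o(1))R^2$ and $\ln\mu=o(R^2)$. ∎

### 3.3 The lower bound

We begin with the loss of the shifting genie.

**Lemma 3.** *In either version, $ED_{k,m}(X,Z)\le U(P)-p\Delta+p\eta+o(1)$.*

*Proof:* Given $\mathcal C$, we describe a denoiser of order $k$ for square $j$ and bound its loss at a regular pixel $t$. All probabilities are averaged over $\mathcal C$.

A sliding window denoiser does not know its position, so it first finds the grid. The square $t+\{0,\dots,R-1\}^2$ lies in its window and contains exactly one grid row and one grid column. The denoiser selects the row and the column whose empirical noisy distributions are closest to $\Pi(x_0,\cdot)$.

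The noisy letters on a grid line are i.i.d. with that law. Any other row or column consists of one grid pixel and at most six pieces, each contained in a single strip. Within each piece the noisy letters are i.i.d. with law $Q\ne\Pi(x_0,\cdot)$. By Hoeffding's inequality, applied to each piece separately, the selection fails with probability at most $CRe^{-cR}$.

The denoiser can now locate the cross of $t$. In the locked version, it decodes each key strip with threshold $\kappa I_0/2$. As in Lemma 2(a), the error probability for one strip is at most

$$\frac{4V}{\kappa I_0^2}+me^{-\kappa I_0/2}=o(1),$$

because $\mu=O(R)=o(\kappa)$. In the unlocked version the shares are known. Since the denoiser also knows $j$, it obtains the index of the cross.

It then runs the threshold decoder on the data strip. If a word is returned, it outputs the best reconstruction of that word's letter at $t$. Otherwise it applies a single-symbol denoiser attaining $U(P)$. By Lemma 2(a), its expected loss is at most

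$$p(U_0(P)+\eta)+(1-p)U(P)+o(1).$$

The pixels that are not regular contribute $o(1)$. ∎

For the fixed window, define

$$\Phi_K=\min_{f\text{ of order }K}E[L_f(X,Z)\mid\mathcal C],\qquad B=\Big(27+\frac{2d}R\Big)^2,\qquad\zeta=\frac{pB(1+2g+R\sqrt V)}\mu.$$

The minimizing denoiser may depend on all the codebooks.

**Lemma 4.** *In either version, $E\Phi_K\ge U(P)-Cp(\eta+\zeta)-o(1)$.*

*Proof:* Condition on $\mathcal C$. Fix $f$ and a regular position $t$, measured from the corner of a square. Averaging the loss at $t$ over the $m$ squares amounts to using texture $J$, with $J$ uniform on $\mathbb Z_m$.

*Step 1: few crosses are open.* In the locked version, call a cross *open* if all four of its key strips meet $t+\mathcal N_K$. Suppose the cross at $u$ is open, and put $y=Ru-t$. By (2), $|y+Rv_i|\le\rho_K+2R$ for every $i$. Using both signs in each coordinate, together with $Rb\ge\rho_k-3R$, we obtain

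$$|y_1|,\ |y_2|\le d+5R.$$

In the unlocked version, call a cross open if its data strip meets the window. Then $|y|\le\rho_K+2R\le d+13R$. In both versions at most $B$ crosses are open, and the cross of $t$ is among them.

*Step 2: little is learned about $J$.* Let $Y$ be the noisy data strip containing $t$. Let $O$ consist of:

- (i) the shares and noisy key strips of all open crosses;
- (ii) the noisy pixels of the window that belong to no open cross;
- (iii) the noisy data strips of the open crosses other than the cross of $t$.

The noisy window is a function of $(O,Y)$.

Consider a cross that is not open. In the locked version, the law of its visible pixels is determined by three of its shares and its index. These are jointly uniform on $\mathbb Z_m^4$, whatever $J$ is. In the unlocked version only its key pixels can be visible, and they do not involve $J$.

Crosses are independent given $J$, so (i) and (ii) together are independent of $J$. Given these data and $J$, the noisy data strips of the open crosses are independent. A strip with index $j$ has law $pQ_j+(1-p)Q^w$, and each index is marginally uniform.

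Mutual information is at most the average relative entropy to any fixed reference law. Taking a product of copies of $Q^w$ as the reference, and using convexity, we get

$$I(J;O)\le pB\,\Xi.\tag{6}$$

*Step 3: $Y$ is almost memoryless given $O$.* Let $q$ be the posterior law of $J$ given $O$. Let $\theta$ be the total mass of its atoms that exceed $m^{-1/2}$. Every term $q_j\ln(mq_j)$ is at least $-1/m$, so

$$\sum_jq_j\ln(mq_j)\ge\theta\mu/2-1.$$

Taking expectations and using (6) gives $E\theta\le2(pB\,\Xi+1)/\mu$.

By moving mass at most $\theta$, we can turn $q$ into a law whose atoms are all at most $m^{-1/2}$. Such laws form a polytope whose extreme points are the uniform laws on sets of size $\sqrt m$. The index of the cross of $t$ is $J$ plus an offset determined by $O$. Consequently,

$$E\|P_{Y\mid O}-Q^w\|\le p\Big(\Theta+\frac{2(pB\,\Xi+1)}\mu\Big).\tag{7}$$

*Step 4: the loss.* Write the output of $f$ at $t$ as $S(Z_t)$, where the single-symbol denoiser $S$ is determined by $O$ and the letters of $Y$ other than $Z_t$. By (1), the expected loss is $E\ell(Z_t,S)$.

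If $Y$ had law $Q^w$ and were independent of $O$, this quantity would be at least

$$\min_s\sum_zQ(z)\ell(z,s)=U(P).$$

Since $\ell$ is bounded, the true loss is at least $U(P)$ minus $C$ times the right side of (7). This bound holds for every $f$ and every regular $t$. Average over $t$, take the expectation over $\mathcal C$, and apply Lemma 2(b) and (c). ∎

It remains to allow the fixed denoiser to be chosen after $(X,Z)$ is seen. Given $\mathcal C$, the pair $(X,Z)$ splits into independent *groups* of at most $R^2$ pixels: the crosses, cut to their squares, and the single grid pixels. Changing a group of $h$ pixels changes $L_f$ by at most $(2K+1)h/n$.

Apply Lemma 1 to the functions $-L_f$, with $v=(2K+1)^2R^2/n$ and $\ln|\mathcal F|\le C|\mathcal Z|^{2K}$. This gives

$$ED_K(X,Z)\ge E\Phi_K-C\varepsilon_n.\tag{8}$$

A maximum over images is at least an average over images. Thus, when $\varepsilon_n\to0$, Lemmas 3 and 4 yield

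$$\Gamma_n\ge p\big[\Delta-C(\eta+\zeta)\big]-o(1).\tag{9}$$

**Theorem 1.** *Let $\Pi$ have full row rank, let $\Lambda$ be arbitrary, and assume (G). Suppose that*

$$\lambda=\limsup_n\frac{K-k}{\sqrt k\ln m}<\infty.$$

*Then $\liminf_n\Gamma_n\ge c\Delta/(1+\lambda^2)$. If $\lambda=0$, then $\Gamma_n\to\Delta$.*

*Proof:* We may assume $\Delta>0$. Write $\lambda_n=(K-k)/(\sqrt k\,\mu)$. Fix $a\ge4$, and set

$$\beta=a^{-3},\qquad R=\lfloor\min\{\beta\mu,\rho_k/10\}\rfloor,\qquad g=aR.$$

Use the locked version when $\beta\mu\le\rho_k/10$ and the unlocked version otherwise, treating the two subsequences separately. All the requirements hold for large $n$. In particular, $g\le\mu/16$, and in the unlocked version $\ln\mu=o(R^2)$ is the hypothesis $\ln\ln m=o(k)$.

We have $\eta=V/a^2$. From (3),

$$d\le C\lambda_n\mu\qquad\text{and}\qquad d^2\le C\lambda_n\rho_k\mu.$$

Using the first bound in the locked version and the second in the unlocked version, we find

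$$\frac{BR}\mu\le\frac C\mu\Big(R+\frac{d^2}R\Big)\le C\Big(\beta+\frac{\lambda_n^2}\beta+\lambda_n\Big)\le C\Big(\beta+\frac{\lambda_n^2}\beta\Big).$$

Hence $\zeta\le Cp(a^{-2}+a^4\lambda_n^2)$, and (9) gives

$$\liminf_n\Gamma_n\ge p\big[\Delta-Ca^{-2}-Cpa^4\lambda^2\big].$$

If $\lambda=0$, take $p=1$ and let $a\to\infty$. In general, fix $a$ so that $Ca^{-2}\le\Delta/4$. Then take $p=c/(1+\lambda^2)$, with $c$ small enough that the last term is also at most $\Delta/4$. ∎

### 3.4 The matching upper bound

The denoiser in the next proof erases a few pixels near the center of its window. It guesses the region from what remains and applies that region's rule.

**Theorem 2.** *Let $\Pi$ have full row rank, and let $K>k\ge1$ and $m\ge2$. If $\Pi$ has a common output, then*

$$\Gamma_n\le C\Big(\frac{\sqrt k\ln m}{K-k}\Big)^{1/3}+C\varepsilon_n.$$

*Without a common output, the same bound holds with $k$ in place of $\sqrt k$.*

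*Proof:* If $d<2$, then $K-k\le C\sqrt k$ and the bound is trivial. Otherwise put

$$R=\lfloor d/2\rfloor,\qquad\mathcal B=\{0,\dots,R-1\}^2,\qquad\mathcal B^+=\mathcal B+\mathcal N_k,\qquad\nu=\min\{R^2,2k\}.$$

By (2), $\mathcal B^+-u\subseteq\mathcal N_K$ for every $u\in\mathcal B$. By (3), $K-k\le CR(\sqrt k+R)$, so

$$\frac{\sqrt\nu}{R^2}\le\frac{C\sqrt k}{K-k},\qquad\frac\nu{R^2}\le\frac{Ck}{K-k}.\tag{10}$$

Fix $x$. Choose a quadtree and leaf denoisers that minimize the *expected* loss, and call the minimum $\bar D$. A quadtree with at most $m$ leaves is described by at most $2m$ bits, so the logarithm of the number of choices is at most $Cm|\mathcal Z|^{2k}$. Lemma 1, with $v=(2k+1)^2/n$, gives

$$ED_{k,m}(x,Z)\ge\bar D-C\varepsilon_n.\tag{11}$$

Let $T$ be a uniform pixel, and let $J$ be the denoiser assigned to its leaf. For $u\in\mathcal B^+$, put $\tilde X_u=x_{T+u}$ and $\tilde Z_u=Z_{T+u}$.

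By the Cauchy–Schwarz inequality, the side lengths of the leaves sum to at most $\sqrt{mn}$. Hence, for $u\in\mathcal B$, the pixels $T$ and $T+u$ lie in different leaves with probability at most $2R\sqrt{m/n}$. It follows that

$$E\Lambda\big(\tilde X_u,J(\tilde Z_{u+\mathcal N_k})\big)\le\bar D+C\varepsilon_n.\tag{12}$$

Obtain $W^\tau$ from $\tilde Z_{\mathcal B^+}$ by erasing each pixel of $\mathcal B$ independently with probability $\tau$. Let $O_u$ be $W^\tau$ with coordinate $u$ deleted. If the pixels are given separate erasure probabilities, the mutual information with $J$ is affine in each of them. Differentiating therefore gives

$$-\frac{\mathrm d}{\mathrm d\tau}I(J;W^\tau)=\sum_{u\in\mathcal B}I(J;\tilde Z_u\mid O_u).$$

Since $0\le I(J;W^\tau)\le\mu$, for any $\tau_0\in(0,1]$ there exist $\tau\le\tau_0$ and $u\in\mathcal B$ with

$$I(J;\tilde Z_u\mid O_u)\le\frac\mu{\tau_0R^2}.\tag{13}$$

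Fix them. For a denoiser $j$ of order $k$, let $S(j,O_u)$ be the single-symbol denoiser that $j$ applies at $u$ after the erasures are replaced by a symbol $z_0$. Take $z_0$ to be a common output if one exists, and arbitrary otherwise.

Given $T$, the context pixels are independent, and at most $\nu$ of them are subject to replacement. Replacement therefore changes the law of the window by at most $\nu\tau$ in total variation. If $z_0$ is a common output, bounding relative entropy by the $\chi^2$ divergence gives, for every input symbol $\xi$,

$$\mathrm{KL}\big((1-\tau)\Pi(\xi,\cdot)+\tau\mathbf 1_{z_0}\,\big\|\,\Pi(\xi,\cdot)\big)\le\frac{\tau^2}{\Pi(\xi,z_0)}.$$

Pinsker's inequality then improves the bound to $C\sqrt\nu\,\tau$. Put $\omega=\sqrt\nu$ if there is a common output, and $\omega=\nu$ otherwise. By (1) and (12),

$$E\ell\big(\tilde Z_u,S(J,O_u)\big)\le\bar D+C\omega\tau_0+C\varepsilon_n.$$

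Now draw $J'$ from the posterior law of $J$ given $O_u$, using fresh randomness. The relative entropy between the laws of $(J,O_u,\tilde Z_u)$ and $(J',O_u,\tilde Z_u)$ is the left side of (13). Pinsker's inequality and (1) give

$$E\Lambda\big(\tilde X_u,S(J',O_u)(\tilde Z_u)\big)\le\bar D+C\omega\tau_0+C\sqrt{\frac\mu{\tau_0R^2}}+C\varepsilon_n.\tag{14}$$

This estimate of $x_{T+u}$ uses only the window $T+u+\mathcal N_K$ and independent randomness. Since $T+u$ is uniform, the left side of (14) is the expected loss on $x$ of a randomized denoiser of order $K$. It is therefore at least $ED_K(x,Z)$.

Let $\psi=\omega\mu/R^2$. If $\psi>1$, the theorem is trivial by (10). Otherwise take $\tau_0=\psi^{1/3}/\omega$. Then (11) and (14) give $\Gamma_n\le C\psi^{1/3}+C\varepsilon_n$, and (10) completes the proof. ∎

**Corollary 1.** *Suppose that $\Pi$ has full row rank and a common output, that $\Delta>0$, and that (G) holds. Then*

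$$\Gamma_n\to0\quad\text{if and only if}\quad\frac{K-k}{\sqrt k\ln m}\to\infty.$$

*Proof:* Sufficiency is Theorem 2. For necessity, apply Theorem 1 along a subsequence on which the ratio is bounded. ∎

The second bound of Theorem 2 also has the right threshold.

**Theorem 3.** *Let all alphabets be $\mathbb Z_3$, let the channel add an independent fair bit modulo 3, and let $\Lambda$ be the Hamming loss. If (G) holds and $K-k=o(k\ln m)$, then $\Gamma_n\to\Delta=1/2$.*

*Proof:* The channel matrix has determinant $1/4$. The identity rule has loss $1/2$ for every input law, and no rule does better under the uniform law $P$. Thus $\Delta=1/2$.

For this $P$, we have $\imath(X;Z)=\ln(3/2)$ almost surely, so $V=0$ and $\eta=0$. Use the unlocked version with $R=\lfloor\rho_k/10\rfloor$ and $p=1$. Then $B\le CK/k=o(\mu)$. Let $g\to\infty$ so slowly that $gB=o(\mu)$ and $g=o(k)$. Now (5) holds and $\zeta\to0$, so (9) proves the claim. ∎

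### 3.5 Remarks

1. Under the hypotheses of Corollary 1, doubling the order replaces the segmentation on every image exactly when $\ln m=o(\sqrt k)$. This is an asymptotic counterpart of the halving of the order observed in [1].

2. Some upper restriction on $m$ is needed in Theorem 1. The variable $J$ in the proof of Theorem 2 is a denoiser of order $k$, so its entropy is at most $C|\mathcal Z|^{2k}$, and this quantity may replace $\ln m$ there. In particular, for fixed $k$ and any $m=o(n)$, a DUDE of sufficiently slowly growing order already competes with the quadtree genie in expected loss.

3. The example uses only the partition into equal squares. The difficulty for a fixed window thus does not come from any irregularity of the segmentation.

## 4 Comparison of the Two Algorithms

We now compare the algorithms themselves, for the channel and loss used in the experiments of [1]. The second part of the theorem covers every order of the DUDE, including orders too large for (4).

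**Theorem 4.** *Consider the binary symmetric channel with crossover probability $0<\delta<1/2$ and Hamming loss. Let $k\ge1$, $m\ge2$ and $m4^k\le n^{1-\gamma}$, for a fixed $\gamma\in(0,1)$.*

*(a) If $\sqrt k\ln m=o(\ln n)$, then for $K=\lfloor(1-\gamma/2)\log_4n\rfloor$,*

$$\limsup_n\max_xE[L_{\mathrm{DUDE}(K)}-D_{k,m}]\le0.$$

*(b) If $\sqrt k\ln m/\ln n\to\infty$ and $\ln\ln m=o(k)$, there are random images for which*

$$EL_{\text{S-DUDE}(k,m)}\to0\qquad\text{and}\qquad\liminf_n\min_KEL_{\mathrm{DUDE}(K)}\ge\delta.$$

*Proof:* In (a), we have $K-k\ge(\gamma/2)\log_4n-1$ and $\varepsilon_n\to0$. Apply Theorem 2 and (4).

In (b), the hypotheses force $k,m\to\infty$. Choose $K^*$ with $K^*/\ln n\to\infty$ and $K^*=o(\sqrt k\ln m)$. Then $K^*\ge k$ for large $n$, and $K^*m=o(n)$.

Take the image from the proof of Theorem 1, with $P$ uniform and $p=1$. Lemmas 3 and 4 do not require $\varepsilon_n\to0$, so they apply at order $K^*$. Letting $a$ tend to infinity slowly enough, we obtain

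$$ED_{k,m}\to0,\qquad E\Phi_{K^*}\ge\delta-o(1).\tag{15}$$

The assertion about the S-DUDE follows from (4).

Outside the margin, the DUDE of order $K$ outputs $\phi(Z_t,\mathbf h(\mathbf c_t))$. Here $\phi$ is a fixed function, $\mathbf c_t$ is the context of $t$, and $\mathbf h(\mathbf c)$ is the histogram of noisy symbols at the non-margin pixels with context $\mathbf c$. For distinct non-margin pixels $t$ and $t'$,

$$\Pr(\mathbf c_t=\mathbf c_{t'}\mid X,\mathcal C)\le(1-\delta)^{2K}.\tag{16}$$

To see this, reveal the noisy pixels in increasing order of their inner product with $t-t'$. Each context pixel $Z_{t+i}$ is revealed after $Z_{t'+i}$, and matches it with conditional probability at most $1-\delta$.

We treat three ranges of $K$. In each, the error terms are uniform in $K$.

*Orders $K\le k$.* For every realization, the DUDE agrees outside the margin with some denoiser of order $k$. Its expected loss is therefore at least $ED_k-o(1)$. Apply (8) at order $k$, then $\Phi_k\ge\Phi_{K^*}$, and then (15).

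*Orders $k<K\le K^*$.* Condition on $\mathcal C$ and fix a non-margin pixel $t$. Obtain $Z'$ by resampling all the independent groups that meet $t+\mathcal N_K$, and let $\mathbf h'$ be its table of histograms. Then $Z'$ has the law of $Z$ and is independent of $(X_t,Z_{t+\mathcal N_K})$.

Resampling affects the windows of at most $(2K+1)^2R^2\le CK^3$ positions. Suppose that none of these positions has context $\mathbf c_t$ in $Z'$, and that only $t$ has it in $Z$. Then

$$\mathbf h(\mathbf c_t)=\mathbf h'(\mathbf c_t)+\mathbf 1_{Z_t}.$$

A given position of $Z'$ has any prescribed context with probability at most $(1-\delta)^{2K}$. Together with (16), this shows that the identity fails with probability at most $CK^3(1-\delta)^{2K}=o(1)$.

Up to $o(1)$, the DUDE thus has the expected loss of the rule

$$(\mathbf c,z)\mapsto\phi\big(z,\mathbf h'(\mathbf c)+\mathbf 1_z\big),$$

with $\mathbf h'$ taken from a conditionally independent copy of $Z$. This is a randomized denoiser of order $K$, so its conditional expected loss is at least $\Phi_K\ge\Phi_{K^*}$. Now use (15).

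*Orders $K>K^*$.* By (16), the context of a given non-margin pixel is unique with probability at least $1-n(1-\delta)^{2K^*}=1-o(1)$. On that event, as on the margin, the DUDE applies a fixed single-symbol denoiser. Averaged over $\mathcal C$, every clean pixel off the grid is a fair bit. The error probability at such a pixel is therefore at least $\delta-o(1)$. ∎

When $k$ is proportional to $\ln n$, which is the growth rate suggested in [1], the threshold lies at $\ln m\asymp\sqrt{\ln n}$. Well below it, the plain DUDE with a larger logarithmic window competes with the quadtree genie, without any scan or dynamic program. Well above it, and as long as $m4^k\le n^{1-\gamma}$, there are images on which the S-DUDE has vanishing bit error rate and no DUDE asymptotically improves on the noisy image.

## 5 Concluding Remarks

Under the growth conditions (G), we have found the order of the window enlargement that replaces a quadtree segmentation. It is $\sqrt k\ln m$ for every nontrivial problem whose channel has full row rank and a common output, and $k\ln m$ for the worst channel of full row rank. The results are asymptotic, and the example is a designed one, so they do not predict the gain on natural images at small orders.

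Three questions remain. For channels with a common output and $K-k\sim\lambda\sqrt k\ln m$ with $\lambda$ large, our bounds place the advantage only between the orders $\lambda^{-2}$ and $\lambda^{-1/3}$. The lower bound does not cover a bounded number of regions. Finally, we have not determined the required enlargement for every channel without a common output.
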